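# Greedy Growth Followed by Pruning Is Universally Consistent Exactly in Dimensions One and Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for decision tree pruning compare the pruned tree with the best subtree of the tree that was grown. We determine in which dimensions this benchmark is always asymptotically optimal. The setting is binary classification on $\mathbb R^d$ with single-coordinate threshold tests. The tree is grown to the end by the usual greedy rule, using the Gini index, entropy, or any other smooth, symmetric, strongly concave impurity.

For $d\le2$ and *every* distribution, the greedy tree has a pruning whose error converges almost surely to the Bayes error. A local, single-pass, bottom-up algorithm finds such a pruning from the sample that grew the tree.

For $d\ge3$, no pruning method has this property. For each such impurity we construct a singular distribution, labeled without noise by a fixed finite tree, on which the expected error of the *best* pruning exceeds a positive constant for infinitely many sample sizes.

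**Keywords:** Decision Trees, Pruning, CART, Universal Consistency, Uniform Convergence

## 1 Introduction

The standard way to learn a decision tree is to grow a large tree greedily and then prune it [4, 15]. Kearns and Mansour [11] showed that the second phase can be done in one local pass, on the sample used for the first, with error close to that of the best pruning when that pruning is small. For the first phase they appealed to their boosting analysis [10], which needs a weak learning assumption. Without such an assumption, a basic question remains. Given enough data, does the greedy tree contain a good pruning at all?

The difficulty is that greedy splitting cannot see an interaction such as the exclusive-or of two features. Growing too far and pruning back is the traditional remedy. Once the visible signal is exhausted, the tree makes splits driven by sampling noise, and these may expose the interaction.

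We show that this remedy works for all distributions if and only if there are at most two features. In the plane, greedy growth followed by a simple local pruning rule is strongly universally consistent (Theorem 5). We assume no density, no smoothness, and no restriction on the depth of the tree or the balance of its splits. In three or more dimensions, even the best pruning with the best leaf labels can fail, along a subsequence of sample sizes, on a noise-free problem (Theorem 10). This rules out every method that only decides where the greedy tree ends, including cost-complexity pruning, hold-out pruning, the algorithm of [11], and stopping by depth or by gain.

Earlier consistency theorems restrict either the tree or the distribution. Breiman et al. [4] and Lugosi and Nobel [13] assume that the cells shrink. Scornet, Biau and Vert [16] and Klusowski and Tian [12] treat additive models. Chi et al. [6] and Xu, Cai and Tan [18] assume that every cell has a split with sufficient impurity decrease. Other work changes the splitting rule [1, 3, 19].

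On the negative side, there are well-known examples in which greedy splitting is distracted from part of the problem [7, Chapter 20], including a planar one of Biau, Devroye and Lugosi [2]. Ferreira [9] points out a gap in arguments of this type: late splits in a tall tree may repair the damage. Theorem 5 shows that in the plane they always do, for the impurities considered here. Theorem 10 accounts for all the late splits. Its mechanism is that a few cuts *create* a distracting signal at exactly the resolution of the sample, a signal that was absent from the parent cell.

Our pruning rule is of the pessimistic type used in C4.5 [15]. Penalties that sum square roots of leaf sizes appear in the work of Mansour and McAllester [14] and Scott and Nowak [17]. The main contribution here is the analysis of the greedy tree itself.

## 2 Framework and Preliminaries

Let $P$ be any distribution on $\mathbb R^d\times\{0,1\}$. Write $\eta(x)=\Pr[y=1\mid x]$ and $\epsilon_{Bayes}=\mathbf E\min\{\eta,1-\eta\}$. The sample $S$ consists of the first $m$ terms of an independent sequence drawn from $P$. We write $\epsilon(T)$ and $\hat\epsilon(T)$ for the generalization and training errors of a tree $T$.

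A *cut* is a test $x_j\le t$, so the cell of every node is a box. The examples reaching node $v$ form the set $S_v$. There are $m_v$ of them, and a fraction $q_v$ have label 1. A *pruning* replaces some subtrees by leaves, which carry majority labels unless we say otherwise.

An *impurity* is a continuous function $\phi$ on $[0,1]$ with $\phi(q)=\phi(1-q)$, twice continuously differentiable on $(0,1)$, and with $\phi''$ bounded above by a negative constant. Examples are the Gini index, the entropy, and the criterion $\sqrt{q(1-q)}$ of [10]. Suppose a cut divides $S_v$ into parts of sizes $a,b>0$ with label means $q',q''$. Its *gain* is
$$m_v\phi(q_v)-a\phi(q')-b\phi(q'').$$
The *greedy tree* splits each node by a cut of largest gain. It stops only when all labels in the node agree or all inputs coincide. Ties, and the position of a threshold between consecutive sample values, may be decided in any way.

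For the same cut, put
$$Z=a(q'-q_v),\qquad Q=a(q'-q_v)^2+b(q''-q_v)^2=\frac{Z^2m_v}{ab}.$$
With $s=\min\{a,b\}$, we have
$$|Z|\le s,\qquad Z^2/s\le Q\le 2Z^2/s,\qquad Q\ge 4Z^2/m_v. \tag{1}$$
Since $Q$ is the decrease in the sum of squared residuals, its total over all cuts of a tree is at most $m/4$.

Call $v$ *$\tau$-mixed* if $\tau\le q_v\le1-\tau$. For $q$ in this range, $\phi(q)+\phi'(q)(q'-q)-\phi(q')$ lies between two positive multiples of $(q'-q)^2$. Hence there is a constant $A=A(\phi,\tau)$ such that, at a $\tau$-mixed node,
$$Q(\text{any cut})\le A\cdot Q(\text{the greedy cut}). \tag{2}$$

We use two standard bounds [7, 8].

- A class that labels any $m$ points in at most $N$ ways has uniform deviation above $\delta$ with probability at most $8Ne^{-m\delta^2/32}$.
- Consider the boxes inside a region that receives at most $n$ examples in expectation. In fixed dimension, the largest difference between a box's count of a given label and its expected count has expectation $O(\sqrt n)$.

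## 3 Description of the Pruning Algorithm

Let $\psi(n)=\sqrt{n\ln(2n)}$, and fix a constant $c\ge2c_0$, where $c_0$ comes from Lemma 2. The cost of making $v$ a leaf is
$$m_v\min\{q_v,1-q_v\}+c\,\psi(m_v).$$
The algorithm visits each node after its children. It replaces the current subtree at $v$ by a leaf if this costs no more than the leaves of that subtree cost in total.

Given the label counts at the nodes, the running time is linear in the size of the tree. By induction, the output $T^*$ minimizes
$$m\hat\epsilon(T')+c\,\Psi(T'),\qquad\text{where }\Psi(T')=\sum_{\text{leaves }v\text{ of }T'}\psi(m_v), \tag{3}$$
over all prunings $T'$.

The rule is local in the sense of [11], and it uses neither the depth of $v$ nor the total sample size. This matters for our analysis. We will produce a good pruning with $o(m)$ leaves, but with no rate, so we cannot afford a penalty of $\log m$ per leaf.

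## 4 Local Uniform Convergence

**Lemma 1** *With probability one, $\epsilon(T_m)-\hat\epsilon(T_m)\to0$ for every sequence of trees $T_m$ with $o(m)$ leaves.*

**Proof:** The partition of $m$ given points by a tree is determined by its shape, the coordinates it tests, and the number of points in each leaf. Indeed, these numbers say how many points go left at every node. So trees with $s$ leaves give at most $(8d)^s\binom{m+s}{s}$ labelings. For each $\delta$ there is a $\gamma>0$ such that the trees with $s\le\gamma m$ give at most $e^{m\delta^2/64}$ labelings for large $m$. Apply the first bound of Section 2 and the Borel–Cantelli lemma. □

Let $\mathrm{dev}(v)=\big|\sum_{(x,y)\in S_v}(y-\eta(x))\big|$.

**Lemma 2** *There is a constant $c_0=c_0(d)$ such that, with probability at least $1-m^{-2}$, every tree $T$ without empty leaves satisfies $\sum_{\text{leaves }v}\mathrm{dev}(v)\le c_0\Psi(T)$.*

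**Proof:** Condition on the inputs. Describe a tree as in Lemma 1, and give each leaf a sign $\sigma_v\in\{-1,0,1\}$. Assign this description the weight
$$W=\prod_v\frac1{48d(m_v+1)^2}.$$
The descriptions with $s$ leaves have total weight at most $2^{-s}$.

Put $t_j=\sqrt{(j+1)/2^j}$ for $1\le2^j\le m$. By Hoeffding's lemma and a union bound, with probability at least $1-m^{-2}$, all $j$ and all signed trees satisfy
$$\sum_v\sigma_v\sum_{(x,y)\in S_v}(y-\eta(x))\le\frac{t_j}8\sum_{\sigma_v\ne0}m_v+\frac{\ln(1/W)+3\ln m}{t_j}. \tag{4}$$

Now fix $T$ and $j$, and suppose $T$ has $N\ge1$ leaves with $m_v\ge2^j$. Keep these leaves and the nodes at which their paths branch. Replace each intervening path by at most $2d$ cuts, one for each face of the box in which it ends. The resulting tree has the same $N$ large leaves and at most $4dN$ others. A new leaf with $g$ examples has $\ln(1+g)\le j+g/2^j$. Therefore
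$$\ln(1/W)\le C\sum_{m_v\ge2^j}\ln(2m_v)+2^{1-j}\sum_{m_v<2^j}m_v,$$
where the sums run over leaves of $T$, and $C$ depends only on $d$.

Choose the signs so that the left side of (4) is the sum of $\mathrm{dev}(v)$ over the leaves of $T$ with $2^j\le m_v<2^{j+1}$. Then add over $j$. A leaf with $n$ examples contributes at most
$$O(\psi(n))+C\ln(2n)\sum_{2^j\le n}\frac1{t_j}+2n\sum_{2^j>n}2^{-j/2}=O(\psi(n)).$$
The terms $3\ln m/t_j$ add up to $O(\psi(m))$. Finally $\psi(m)\le\Psi(T)$, because $\psi(n)/n$ is nonincreasing on the positive integers. □

## 5 Analysis in the Plane

In this section $d=2$. The case $d=1$ follows by adding a constant coordinate. After an increasing transformation of each coordinate, the inputs lie in $(0,1)^2$.

Greedy trees favor cuts near the boundary of a cell when no signal is visible [4, 5]. The danger is that a large cell is consumed a few examples at a time, so that every pruning is either too coarse or overfitted. We first show that this does not happen.

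Fix $\tau,B>0$. Call a binary string $y_1,\dots,y_{t'}$ *$t$-flat* if there is a $q\in[\tau,1-\tau]$ such that
$$\Big|\sum_{i\le s}(y_i-q)\Big|\le3\sqrt{Bs}\qquad\text{for all }t\le s\le t'.$$

**Lemma 3** *For every $t$ and $\delta>0$ there is a $t'\ge t$ such that, for every $p$, a string of $t'$ independent Bernoulli$(p)$ bits is $t$-flat with probability at most $\delta$.*

**Proof:** If $p\notin[\tau/2,1-\tau/2]$, use Chebyshev's inequality at $s=t'$. Otherwise let $Y_s$ be the sum of the first $s$ bits. Flatness implies $|Y_{2s}-2Y_s|\le11\sqrt{Bs}$ for $t\le s\le t'/2$.

Given the first $s$ bits, $Y_{2s}-Y_s$ is binomial with variance at least $\tau s/4$. By the Berry–Esseen theorem, for large $s$ it lies in a prescribed interval of length $22\sqrt{Bs}$ with probability at most $1-\gamma$, where $\gamma=\gamma(\tau,B)>0$. Let $s$ run through enough powers of two. □

**Lemma 4** *For every distribution on the plane and every $\tau>0$, with probability one, the largest number of $\tau$-mixed nodes on a root-to-leaf path of the greedy tree is $o(m)$.*

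**Proof:** Fix $k$ and $\delta$. At each internal node, a path discards the examples in the child it does not enter. At most $m/k$ nodes discard more than $k$ examples.

Consider the $\tau$-mixed nodes that discard at most $k$ examples, and do so on the left of a cut on $x_1$. We show that almost surely, for large $m$, no path has more than $40\delta m$ such nodes. The other three directions are symmetric, and $k,\delta$ are arbitrary, so this suffices.

By (1) and (2), every cut at such a node has $Q\le B:=2Ak$. Set $t_0=1$. For $r=0,1,2$, set $t_{r+1}=t_r+t_r'$, where $t_r'$ is given by Lemma 3 for $t_r$ and $\delta$. Let $K=t_3+1$. We may ignore the at most $K$ nodes on the path with fewer than $K$ examples.

*Windows.* List the remaining nodes as $v_1,v_2,\dots$. Rank the examples in each from left to right, breaking ties by their order in $S$. The *window* of $v_n$ consists of ranks $1$ through $K$. Let $[a_n,a_n']$ be its range of $x_1$-values.

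The rank of a surviving example strictly decreases from $v_n$ to $v_{n+1}$. So an example holds any given rank at most once, and lies in at most $K$ windows. Also $a_{n+K}>a_n'$, since at most $K-1$ examples of $v_n$ lie strictly to the left of $a_n'$. Hence each real number lies in at most $K$ of the ranges.

Suppose the $x_1$-values in a window are distinct. Cutting after rank $t<K$ is then allowed, and (1) gives $|Z|\le\sqrt{Bt}$ for this cut. It follows that for $r=0,1,2$, the labels of ranks $t_r+1,\dots,t_{r+1}$ form a $t_r$-flat string. We call these the three *segments* of the window.

Flat strings are rare, but the cells depend on the labels. We remove this dependence by a compactness argument.

*Reduction to fixed curves.* Let $b_n$ and $b_n'$ be the heights of the bottom and top of the cell of $v_n$. The points $(a_n,b_n)$ lie on a nondecreasing curve from $(0,0)$ to $(1,1)$. The points $(a_n,b_n')$ lie on a nonincreasing curve from $(0,1)$ to $(1,0)$. If vertical pieces are allowed, such pairs of curves form a compact space in the Hausdorff metric. We measure distances in the maximum norm.

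It is therefore enough to fix a pair $\Gamma,\Gamma'$ and find a $\rho>0$ for which the bound holds on all paths whose points stay within $\rho$ of these curves. Finitely many such neighborhoods cover all paths.

Let $D$ consist of

- the points whose distance from $\Gamma$ or from $\Gamma'$ lies in $(0,2\rho]$, and
- the points whose first coordinate is an atom of the law of $x_1$.

For small $\rho$, the part of $D$ outside finitely many vertical lines has probability at most $2\delta/K$. Call a window *good* if it avoids $D$ and has width at most $\rho$. At most $K/\rho$ windows are too wide, and at most $K$ meet any one vertical line. By the strong law, eventually at most $3\delta m+O(1)$ windows are not good.

*Good windows.* Almost surely, an example outside $D$ shares its $x_1$-value with no other. Consider a good window, and an example $x\notin D$ with $x_1\in[a_n,a_n']$. It belongs to the window exactly when it passes the tests at the bottom and top of the cell.

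Suppose $x\notin\Gamma$. The point $(x_1,b_n)$ is within $2\rho$ of some $g\in\Gamma$, while $x$ is farther than $2\rho$ from $\Gamma$. So $x_2-b_n$ has the sign of $x_2-g_2$. Moreover, $(g_1,x_2)$ is on the same side of $\Gamma$ as $x$. Thus $x$ passes the bottom test exactly when it is above $\Gamma$.

Among the examples on $\Gamma$, the result of the bottom test changes at most once as $x_1$ increases, because $\Gamma$ is monotone. The corresponding statements hold for $\Gamma'$ and the top test.

One of the three segments therefore contains neither change. That segment is a run of examples that are consecutive, in $x_1$-order, among those in one of four *fixed* sets
$$E=(U\cap U')\setminus D.$$
Here $U$ is the region above $\Gamma$, with or without $\Gamma$, and $U'$ is the region below $\Gamma'$, with or without $\Gamma'$.

Let $N_{r,E}$ count the $t_r$-flat runs of $t_r'$ consecutive examples in $E$. For a given $r$, different windows give different runs, since the first example of the run has rank $t_r+1$. So the number of good windows is at most the sum of the twelve counts $N_{r,E}$.

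*Counting flat runs.* Condition on which examples fall in $E$ and on their $x_1$-values. Their labels are then independent, with means $p(x_1)=\Pr[y=1\mid x_1,\,x\in E]$. Choose a step function $\tilde p$ with values in $[0,1]$ and $\mathbf E[1_E|p-\tilde p|]\le\delta/K$. Couple the labels with labels of means $\tilde p$, changing at most $\delta m/K$ of them in expectation.

Each changed label affects at most $K$ runs, and at most $K$ runs cross each step. Lemma 3 now gives $\mathbf EN_{r,E}\le2\delta m+O(1)$. Replacing one example changes $N_{r,E}$ by at most $2K$. By McDiarmid's inequality and Borel–Cantelli, eventually $N_{r,E}\le3\delta m$. The total number of windows is thus at most $39\delta m+O(1)$. □

Lemma 4 lets us reach cells that are thin in one direction using only $o(m)$ cuts. Inside such a cell the problem is essentially one-dimensional. There, as in the additive analyses of [12, 16], a small best gain implies a small excess error. This gives the first main result.

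**Theorem 5** *Let $d\le2$, let $P$ be any distribution, and let $T$ be the greedy tree for any impurity. With probability one:*

1. *$T$ has prunings with $o(m)$ leaves whose error tends to $\epsilon_{Bayes}$.*
2. *The pruning $T^*$ of Section 3, computed from the same sample, satisfies $\epsilon(T^*)\to\epsilon_{Bayes}$.*
3. *The same holds for CART's cost-complexity pruning, if its parameter minimizes the error on an independent test sample of size $n_m$ with $n_m/\log m\to\infty$.*

**Proof:** Fix $\tau>0$. Approximating $\eta$ in $L^1$ by a continuous function gives a classifier $g$ with $\epsilon(g)\le\epsilon_{Bayes}+\tau$ that is constant on the cells of an $n\times n$ grid. We choose grid lines of probability zero. Choose $\theta>0$ so that the points within $\theta$ of a grid line have probability at most $\tau$.

Call a node *thin* if its examples span at most $\theta$ in some coordinate. Descendants of thin nodes are thin. Any other node has a cell of area more than $\theta^2$, so all other nodes lie on at most $\theta^{-2}$ paths.

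Let $T_i$ be the pruning that stops each path at its first node that is not $\tau$-mixed, or $i$ levels below its first thin node, whichever comes first. By Lemma 4, $T_0$ has $o(m)$ leaves. So does $T_i$ for each fixed $i$. Every mixed leaf of $T_i$ is thin.

Let $Q_v$ be the value of $Q$ for the cut of $T$ at $v$, with $Q_v=0$ at leaves of $T$. An internal node of $T$ is a mixed leaf of at most one $T_i$. Hence for any $J$ there is an $i<J$ whose mixed leaves satisfy $\sum_vQ_v\le m/(4J)$. By (1) and (2), every cut at such a leaf has
$$|Z|\le Z_v:=\tfrac12\sqrt{Am_vQ_v}.$$
By Cauchy–Schwarz, $\sum_vZ_v\le\frac m4\sqrt{A/J}$.

Suppose the examples of a mixed leaf $v$ do not straddle a grid line in its thin direction. On these examples, $g$ is a function of the other coordinate with at most $n$ constant pieces. On each piece, $|\sum(y-q_v)|\le2Z_v$. So the majority label makes at most $2nZ_v$ more mistakes on $S_v$ than $g$ does.

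The examples in the remaining mixed leaves all lie within $\theta$ of a grid line. The leaves that are not mixed make at most $\tau m$ mistakes in total. Therefore
$$\hat\epsilon(T_i)\le\epsilon_{Bayes}+3\tau+\tfrac n2\sqrt{A/J}+o(1).$$
Take $J$ large and let $\tau$ tend to zero along a diagonal sequence. We obtain prunings $T'$ with $s=o(m)$ leaves and $\hat\epsilon(T')\le\epsilon_{Bayes}+o(1)$. Lemma 1 proves the first claim.

For the second claim, Cauchy–Schwarz and Jensen's inequality give $\Psi(T')\le\sqrt{ms\ln(2m/s)}=o(m)$. Lemma 2 holds for all large $m$ almost surely. Together with (3), it gives
$$\sum_{(x,y)\in S}\min\{\eta(x),1-\eta(x)\}+c_0\Psi(T^*)\le m\hat\epsilon(T^*)+c\Psi(T^*)\le m\epsilon_{Bayes}+o(m).$$
The sum on the left is $m\epsilon_{Bayes}+o(m)$. Thus $\Psi(T^*)=o(m)$, so $T^*$ has $o(m)$ leaves, and Lemma 1 applies.

For the third claim, CART's candidates are the smallest minimizers of $m\hat\epsilon+a\cdot(\text{number of leaves})$ for $a\ge0$. They are nested [4], so there are at most $m$ of them. The candidate for $a=\sqrt{m/s}$ has $o(m)$ leaves and training error at most $\hat\epsilon(T')+o(1)$. By Lemma 1 its error tends to $\epsilon_{Bayes}$. By Hoeffding's inequality and Borel–Cantelli, the test sample estimates the errors of all candidates to within $o(1)$. □

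## 6 An Impossibility Result in Three Dimensions

Fix an impurity. We construct a finite measure on $\mathbb R^3$, of total mass between 1 and 2, and sample from its normalization.

The labels depend only on $x_2$ and $x_3$, and no single cut reveals this dependence. Small atoms make the tree slice along $x_1$. At certain sample sizes, a near-tie sets off four cuts on $x_2$ and $x_3$ inside a slice. In the box they leave, the labels are correlated with $x_1$ at every scale down to a constant number of examples. The tree then cuts only on $x_1$ until too few examples remain to learn the target.

### 6.1 Forced cuts

Gains are defined for measures by replacing counts with masses. A trivial cut has gain zero. We identify boxes, and cuts, that agree on the support. The *excess* of a set is its mass of label 1 minus its mass of label 0. A set is *balanced* if its excess is zero, and *pure* if it has only one label.

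**Lemma 6** *In a fixed box, the gain is a continuous convex function of the two label masses on one side of the cut. Moreover:*

*(a) In a balanced box, the gain is positive exactly when the sides have nonzero excess. For a fixed nonzero excess, it is strictly convex in the mass of one side, and symmetric about half the total mass.*

*(b) Suppose a box consists of a balanced part and a pure part, both of positive mass. Among divisions that split the first part into balanced pieces, the gain is maximized only by separating the two parts.*

**Proof:** The function $(n_0+n_1)\phi(n_1/(n_0+n_1))$ is continuous and concave. Positivity in (a), and statement (b), follow from the strict form of Jensen's inequality. A side of mass $s$ and excess $e$ contributes $-s\phi(\frac12+\frac e{2s})$ to the gain. Its second derivative in $s$ is $-\phi''(\frac12+\frac e{2s})\,e^2/(4s^3)>0$. The symmetry follows from that of $\phi$. □

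Call a family of cuts *forced* in a box if every other cut falls short of the best gain by a fixed positive margin. Uniform continuity of the gain has two consequences.

- A forced family stays forced when a measure of small enough mass is added.
- Given finitely many boxes with forced families, with probability tending to one the greedy rule uses these families at any nodes with these cells. By uniform convergence over boxes, the rate depends only on the margins.

### 6.2 The distribution

We use small negative powers of two $\alpha,\beta,\zeta$ and a large integer $\kappa$. They are chosen in that order and depend only on $\phi$. Put $K=6\cdot2^\kappa$.

**The target.** Fix $h_1<\dots<h_{4K}$ in $(1,2)$. Let $\sigma$ be a step function that is $0$ up to $h_1$, alternates between $0$ and $1$ on the $h_i$, and is $1$ from $h_{4K}$ on. Every point is labeled by
$$f(x)=\sigma(x_2)\oplus1[x_3>3/2].$$
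This function is computed by a finite decision tree.

Let $\omega_1,\omega_2,\dots$ be fair bits, and let $x_1=\sum_k2\omega_k3^{-k}$, a point of the Cantor set. Fixing the first $k$ bits gives a *cylinder* of depth $k$, which has a gap in its middle. We measure lengths and distances along $x_1$ in the uniform variable $u=\sum_k\omega_k2^{-k}$. The measure has three parts.

**The stripes** have mass $\zeta$. Here $x_1$ is as above, and $(x_2,x_3)$ is independent and uniform on $\{h_1,\dots,h_{4K}\}\times\{4/3,5/3\}$. This is the part the tree will fail to learn.

**The body** has mass 1. We will choose depths $2=\ell_1<\ell_2<\cdots$. The bits in positions $\ell_r+1,\dots,\ell_{r+1}$ determine the *symbol* of stage $r$, which is a quadruple of digits $(i,i',j,j')$.

Draw two more fair bits $z_2,z_3$. The integer part of $x_2$ is $2z_2$. Its $r$th decimal digit is $i$ if $z_2=0$, and $i'$ if $z_2=1$. Define $x_3$ in the same way from $z_3,j,j'$. The label is then $z_2\oplus z_3$.

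The symbols $(0,5,0,5)$ and $(5,0,5,0)$ are *stops*. After a stop, all further digits of $x_2$ and $x_3$ are zero.

Stage $r$ is aimed at a sample size $2^{L_r}$. Put
$$F(\omega)=\sum_{k=\ell_r+1}^{L_r-\kappa}a_k(-1)^{\omega_k},\qquad a_k=2^{-\lfloor(L_r-k)/8\rfloor}. \tag{5}$$
We take $\kappa$ large enough that $|F|\le\beta/4$. Given the first $L_r$ bits, each stop has probability $\rho_r=\zeta2^{-r}$. If the symbol is not a stop, it has the following law.

| Symbol | Probability of each |
|---|---|
| $(2,3,2,3)$ and $(2,4,1,4)$ | $(1-\alpha-\beta)/2$ |
| $(1,4,1,4)$ | $\alpha$ |
| $(2,4,2,4)$ and $(1,3,1,3)$ | $\beta/4+F$ |
| $(2,4,1,3)$ and $(1,3,2,4)$ | $\beta/4-F$ |

All these probabilities are dyadic. We realize them with finitely many bits after position $L_r$, and let $\ell_{r+1}$ be the last position used. Symbols of different stages are independent.

A cylinder of depth $\ell_r$ is *active* if no earlier stage has stopped and its last two bits differ. The active cylinders have total length at least $1/2-2\zeta\ge1/4$.

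In an active cylinder, the values $1,2,3,4$ of the $r$th digit define four bands $R_1<R_2<R_3<R_4$ of $x_2$, and four bands $C_1<C_2<C_3<C_4$ of $x_3$. Given the band, the position within it is independent of the first $\ell_{r+1}$ bits, the other band, and the label. Because of the stops at stage $r+1$, each end of a band is an atom carrying a fraction $\rho_{r+1}$ of that band.

**The walls** are finite sets of atoms. Call the points of $\{-1,3\}^2$ in the $(x_2,x_3)$-plane *corners*. Two corners have each label. A wall of weight $\gamma$ occupies four values $p_1<p_2<p_3<p_4$ of $x_1$ inside one gap of the Cantor set. It has atoms of mass $\gamma$ at

- all four corners, at $p_1$ and at $p_4$;
- the two corners of label 1, at $p_2$;
- the two corners of label 0, at $p_3$.

Its *center cut* is the cut between $p_2$ and $p_3$.

At stage $r$ we put a wall of weight $\gamma_r$ in the middle gap of every cylinder of depth less than $\ell_r$ that has none yet. We then put a *switch* in the middle gap of every active cylinder of depth $\ell_r$.

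A switch is a wall of weight $\gamma_r'$ with one change. Choose heights $t<t'$ between $R_1$ and $R_2$. Of the atom at $p_2$ with $x_2=-1$, move a fraction $\lambda_r$ to height $t$. Of the atom at $p_3$ with $x_2=-1$, move the same fraction to height $t'$. The cut on $x_2$ between $t$ and $t'$ is the *trigger*.

We keep the total mass of all walls and switches below $\zeta$, and keep $\gamma_r,\gamma_r'\le\zeta2^{-\ell_r}$. Let $\nu_r$ consist of the stripes, the body, and the walls and switches of stages up to $r$. Within stage $r$, the parameters are chosen in the order $\gamma_r,\gamma_r',L_r,\lambda_r$.

### 6.3 The behavior of the greedy tree

A *clean slab* is a box that restricts only $x_1$. Its left end is infinite or lies between $p_3$ and $p_4$ of a wall or switch. Its right end is infinite or lies between $p_1$ and $p_2$ of one.

A clean slab is balanced. Every cut divides its body and stripes into balanced pieces, because the label there is independent of $(x_1,x_2)$, and also of $(x_1,x_3)$. The only cuts with nonzero excess are the center cuts and triggers inside the slab.

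**Lemma 7** *The weights can be chosen, as small as we wish, together with numbers $\lambda_r^*\in(0,1)$, so that the following holds for $\nu_r$ whenever $\lambda_s<\lambda_s^*$ for all $s<r$.*

1. *Forced cuts lead from the root to a clean slab for each cylinder of depth $\ell_r$. Their margins do not depend on $L_r$, $\lambda_r$, or later stages.*
2. *In the slab of an active cylinder, the center cut and the trigger have equal positive gain when $\lambda_r=\lambda_r^*$. The center cut is forced when $\lambda_r<\lambda_r^*$.*

**Proof:** Assume inductively that in $\nu_{r-1}$, forced cuts lead to clean slabs with no center cut inside. For $r=1$ the root is such a slab. Only finitely many boxes are involved, so these cuts stay forced when the new weights are small.

First add the walls of weight $\gamma=\gamma_r$. In a clean slab containing some of them, and no older center cut, the family of center cuts is forced by Lemma 6(a).

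After a center cut, each child has pure atoms of mass $2\gamma$ at one end. We claim that removing exactly these atoms is forced. This cut has gain at least a constant times $\gamma$. Any remaining center cut has gain $O(\gamma^22^{\ell_r})$, since both of its sides contain a cylinder. All other cuts fall under Lemma 6(b), and they stay a positive distance from its maximizer:

- a cut on $x_1$ leaves at least the neighboring balanced atoms with the pure ones;
- a nontrivial cut on $x_2$ or $x_3$ separates the two pure corners.

This proves the claim for small $\gamma$. We obtain two clean slabs, and repeat until every cylinder of depth $\ell_r$ has its own slab. The argument uses only the balance of the body and the law of $x_1$. It survives the addition of sufficiently light switches, which proves the first statement.

An active cylinder is bounded by two walls of stage $r$, because its last two bits differ. In its slab, only the center cut and the trigger of its switch can have positive gain. The center cut halves the mass and has excess $2\gamma_r'$. The trigger has excess $\lambda_r\gamma_r'$. The share $w$ of the mass below the trigger lies between $\alpha/4$ and $1/20$ when the constants are small.

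These masses are the same in all active cylinders. They do not depend on $F$ or on later stages, because the law of the digit $i$ does not involve $F$.

For $\lambda_r=1$, a Taylor expansion of $\phi$ at $1/2$ shows that the ratio of the trigger's gain to the center cut's gain is
$$\frac{1+o(1)}{16w(1-w)}>1\qquad\text{as }\gamma_r'\to0.$$
For $\lambda_r=0$ the ratio is zero. Let $\lambda_r^*$ be the smallest value at which it equals one.

For $\lambda_r<\lambda_r^*$ the center cut is forced, and the pure atoms are then removed as before. This restores the inductive hypothesis. □

For an active cylinder $\Delta$, let $B_\Delta$ be the part of its slab that runs from $R_2$ through $R_3$ in $x_2$, and from $C_2$ through $C_3$ in $x_3$. It contains all stripes over $\Delta$, and no atoms of the walls or switches of $\nu_r$.

In the next two lemmas we sample $m=2^L$ examples from $\nu_r$, where $L=L_r$ and $\lambda_r=\lambda_r^*$.

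**Lemma 8** *For each active $\Delta$, the box $B_\Delta$ is the cell of a node of the greedy tree with probability at least $1/2-o(1)$ as $L\to\infty$, uniformly over the later stages.*

**Proof:** By Lemma 7, with probability tending to one the tree reaches the slab of $\Delta$ and uses either its center cut or its trigger.

The difference of the two empirical gains is a smooth function of eight counts, indexed by the side of each cut and by the label. The probabilities of these eight classes do not depend on $L$, and the difference vanishes at them.

Consider the region left of the center cut and above the trigger. Its side of the center cut has label mean above $1/2$, and its side of the trigger has label mean below $1/2$. Changing a label from 0 to 1 there raises the first gain and lowers the second, to first order. So the central limit theorem gives a centered normal limit with positive variance. The trigger therefore wins with probability tending to $1/2$.

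The trigger removes $R_1$. We show that three more cuts are then forced. First ignore all terms of order $\beta$ or $\zeta$. Up to a common factor, the remaining masses are as follows, with $a=2\alpha/(1-\alpha)$ and labels in parentheses.

| | $C_1$ | $C_2$ | $C_3$ | $C_4$ |
|---|---|---|---|---|
| $R_2$ | $1\ (0)$ | $1\ (0)$ | $1\ (1)$ | $1\ (1)$ |
| $R_3$ | | $1\ (1)$ | $1\ (0)$ | |
| $R_4$ | $1+a\ (1)$ | | | $1+a\ (0)$ |

We compare the cuts between bands.

1. All rows are balanced, and the three cuts between columns all have excess $a$. By Lemma 6(a), the best cuts remove $C_1$ or $C_4$. Reversing the columns and exchanging the labels preserves the table, so suppose $C_1$ is removed.
2. For $a=0$, the remaining table has mass 6 and balanced columns. The two cuts between rows both have excess 1, with masses 3 and 5 on that side. By Lemma 6(a), removing $R_4$ is strictly best. Fix $\alpha$ small enough that this remains true.
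3. What is left is a $2\times2$ block with balanced rows and columns, and one pure entry in $C_4$. By Lemma 6(b), removing $C_4$ is strictly best.

These cuts leave $B_\Delta$. It remains to check that they are forced in the actual measure.

Take $\beta$ and $\zeta$ small compared with the margins above. Consider a cut on $x_2$ or $x_3$ that splits none of the four bands. Its gain is close to that of a cut in the table, or to zero. At each of the winning positions there is only one such cut, because the gap between the two bands carries no mass.

Next consider a cut that splits a band. Its label masses are a convex combination of those of the cuts at the two ends of the band, with both coefficients at least $\rho_{r+1}$. At least one of these two cuts loses by a margin. By convexity, so does the cut in question.

Finally consider a cut on $x_1$. Its sides are unions of cylinders of depth $L$, apart from one split cylinder and the atoms. Their label masses are proportional to those of the whole box, up to an error $O(\beta+\zeta+2^{\ell_r-L})$ relative to the mass of $\Delta$. So its gain is too small to compete.

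All margins are uniform over large $L$ and over the later stages. □

**Lemma 9** *Fix a Cantor point $u$ in an active cylinder $\Delta$. With probability at least $9/10$, the following holds. If $B_\Delta$ is the cell of a node, then some node with at most $K$ examples contains all stripe points over $u$.*

**Proof:** Constants in this proof do not depend on $\zeta$, $\kappa$, $r$ or $L$.

Consider $B_\Delta$ over one cylinder of depth $L$. The four entries $R_i\times C_j$ with $i,j\in\{2,3\}$ have a total mass per unit length that is at least $1/4$ and does not depend on the cylinder. The two entries of label 0 have equal mass, as do the two of label 1. By the law of the symbols, each of $R_2,R_3,C_2,C_3$ has label mean
$$\tfrac12-bF(\omega),\qquad b=\frac1{1-\alpha-\beta/2}\in[1,2]. \tag{6}$$

The rest of the box consists of the stripes and the stop $(5,0,5,0)$. We call it the *core*. It has constant mass per unit length, at most $2\zeta$. It lies between the two bands in each of $x_2$ and $x_3$, and all its rows and columns are balanced.

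Put $n_k=2^{L-k}$ and $k_0=L-\kappa-1$. For each $\ell_r\le k\le k_0$, consider the boxes inside $B_\Delta$ whose $x_1$-range is within distance $4\cdot2^{-k}$ of $u$. We require all their label counts to be within $n_k^{5/8}$ of their expectations. By the second bound of Section 2 and Markov's inequality, this fails for some $k$ with probability at most
$$\sum_{k\le k_0}O(n_k^{-1/8})=O(2^{-\kappa/8})\le1/10.$$
Assume that it holds.

Let $v$ be a node whose cell is $B_\Delta$ restricted to an interval $I\ni u$ of length more than $2\cdot2^{-k_0}$. Choose $k\le k_0$ with $2\cdot2^{-k}<|I|\le4\cdot2^{-k}$, and write $n=n_k$. For large $\kappa$, the node is $1/4$-mixed and has $\Theta(n)$ examples. We show that it is cut on $x_1$.

*Some cut on $x_1$ is good.* The interval $I$ contains a cylinder of depth $k$. The two halves of this cylinder have equal mass, and the means of $F$ on them differ by $2a_{k+1}$. Consider $Z$ for the cuts at its two ends and its middle. By (6), their second difference has absolute value $\Omega(a_kn)-O(n^{5/8})$. Since $a_k\ge n^{-1/8}$, one of these cuts has $|Z|=\Omega(a_kn)$. By (1), it has
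$$Q=\Omega(a_k^2n). \tag{7}$$

*All cuts on $x_2$ and $x_3$ are poor.* Rounding $I$ to a union of cylinders of depth $L$ changes expected counts by at most 2. By (5), the mean of $F$ on the rounded interval is at most
$$\sum_{j\le k}a_j+\sum_{j>k}a_j2^{k-j}=O(a_k)$$
in absolute value.

Under a cut on $x_2$ or $x_3$, the portions of bands on either side all have the same label mean. This differs from the core's mean by $O(a_k)$. A side that meets the core contains a whole band, so the core is an $O(\zeta)$ fraction of that side. Thus each side's population label mean is within $O(\zeta a_k)$ of the cell's.

If the smaller side has $s$ examples, it follows that $|Z|=O(\zeta a_ks+n^{5/8})$. When the first term dominates, use $Q\le2Z^2/s$. Otherwise use $Q\le2|Z|$. In both cases
$$Q=O(\zeta^2a_k^2n+n^{5/8}). \tag{8}$$

We have $a_k^2n\ge n^{3/4}$ and $n>2^\kappa$. So for small $\zeta$ and large $\kappa$, the value in (7) exceeds $A(\phi,1/4)$ times the value in (8). By (2), the greedy cut is on $x_1$.

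Following the child that contains $u$, we reach a node whose interval has length at most $2\cdot2^{-k_0}$. It contains all stripe points over $u$, and it has at most $3n_{k_0}=K$ examples. □

We can now fix the remaining parameters and obtain the second main result.

**Theorem 10** *Let $d\ge3$ and let $\phi$ be any impurity. There are a constant $\epsilon_0>0$ and a distribution on $\mathbb R^d$, labeled without noise by a finite decision tree that tests only two coordinates, such that the greedy tree $T$ satisfies*
$$\mathbf E\Big[\min_{T'}\epsilon(T')\Big]\ge\epsilon_0$$
*for infinitely many sample sizes $m$. The minimum is over all prunings $T'$ of $T$, with arbitrary leaf labels.*

**Proof:** Extra constant coordinates offer no cuts, so we may take $d=3$.

At stage $r$, choose the weights by Lemma 7. Then choose $L_r$ so large that the probability in Lemma 8 is at least $1/3+1/10$. This is possible before the later stages are chosen, because that lemma is uniform over them. Put $m=2^{L_r}$.

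Call $u$ *lost* if some node with at most $K$ examples contains all stripe points over $u$. By Lemmas 8 and 9, under $\nu_r$ with $\lambda_r=\lambda_r^*$, each $u$ in an active cylinder is lost with probability at least $1/3$.

Now take $\lambda_r$ slightly below $\lambda_r^*$, and impose a small upper bound on the total mass of all later walls and switches. Do this so that the final distribution is within total variation $1/(12m)$ of the one just analyzed. The laws of the two samples then differ by at most $1/12$. Hence, under the final distribution, each $u$ in an active cylinder is lost with probability at least $1/4$. Since $\lambda_r<\lambda_r^*$, Lemma 7 applies at the next stage, and the construction continues.

Suppose $u$ is lost. The subtree at the corresponding node has at most $K$ leaves. So every pruning divides each of the two lines of stripe points over $u$ into at most $K$ intervals. Each line consists of $2K$ disjoint pairs of adjacent points with opposite labels, and fewer than $K$ pairs are separated. Every pruning therefore misclassifies at least a quarter of the stripe points over $u$, whatever its leaf labels.

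The stripes have probability at least $\zeta/2$, and the active cylinders have total length at least $1/4$. At each sample size $2^{L_r}$ we conclude that
$$\mathbf E\Big[\min_{T'}\epsilon(T')\Big]\ge\frac\zeta2\cdot\frac14\cdot\frac14\cdot\frac14=\frac{\zeta}{128}.\qquad\square$$

The Bayes error in Theorem 10 is zero. Together, Theorems 5 and 10 show that greedy trees can be made universally consistent by pruning exactly when $d\le2$.

The counterexample is singular, and it fails along a sparse sequence of sample sizes. We do not know whether failure at all large sample sizes is possible. Like [11], we have also excluded operations that replace a node by one of its subtrees. Whether they restore universal consistency in every dimension remains open.
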